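# Optimal Corruption Tolerance in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization of a function with bounded RKHS norm, when an adaptive adversary corrupts the noisy evaluations by an unknown total amount $C$. Bogunovic, Krause and Scarlett bounded the regret by $\tilde O((1+C)\gamma_T\sqrt T)$ and asked for the true joint dependence on $C$ and $T$. We determine it for Matérn kernels of every smoothness $\nu$ and in every dimension $d$. For $C\le T$, the minimax regret is $\Theta(T^{(\nu+d)/(2\nu+d)}+C)$, with no logarithmic factors, and it is attained without knowing $C$. For a range of stronger adversaries, up to one that sees the current action, we determine the whole trade-off between uncorrupted and corrupted regret, again up to constants. We also give an additive bound for arbitrary kernels, whose corruption term is $O(C)$ for the squared exponential kernel.

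## 1 Introduction

Gaussian process (GP) bandit methods optimize an expensive black-box function by sharing information between nearby points. They are used to tune algorithms, control robots and design experiments. The same sharing also spreads the damage done by a falsified observation.

Bogunovic, Krause and Scarlett [1] formalized this problem for functions in a Reproducing Kernel Hilbert Space (RKHS). For an unknown corruption level $C$, their main result [1, Theorem 10] gives regret $\tilde O((1+C)\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. They showed that $\Omega(C)$ regret is necessary, and left the joint dependence on $C$ and $T$ open.

Our main result settles this question for the Matérn kernel. Without knowing $C$, our algorithm satisfies, with probability at least $1-\delta$,
$$R_T=O\Big(T^{\frac{\nu+d}{2\nu+d}}\big(\ln\tfrac e\delta\big)^{\frac{\nu}{2\nu+d}}+C\Big).$$
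This is optimal jointly in $T$, $C$ and $\delta$, and the bound holds in expectation without the factor involving $\delta$.

We also allow the adversary to pay only for the $L^p$ norm of its corruption. The case $p=\infty$ is the model of [1], and $p=1$ corresponds to an adversary that sees the current action. Our algorithm has one tuning parameter. For any competing algorithm, some value of this parameter matches the competitor's worst-case regret up to a constant, simultaneously for all $p$ and $C$.

**Related work on GP optimization.** Without corruption, the analysis of [2] has been sharpened to $\tilde O(\sqrt{T\gamma_T})$ (e.g., [3]). Matérn lower bounds appear in [4, 5], and the rate is known up to constants for $\nu<2$ [6]. Local polynomial models under a master algorithm were used for smooth bandits in [7].

The closest work on corruption is [8]. It obtains $\tilde O(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$ for known $C$ against an adversary that sees the action. For the Matérn kernel, its corruption term is $CT^{3d/(4\nu+2d)}$, while the lower bound in that model is $C^{\nu/(\nu+d)}T^{d/(\nu+d)}$ [5]. Maran and Szepesvári [9] use domain splitting to obtain $\tilde O(T^{(\nu+d)/(2\nu+d)}+\varepsilon T)$ under a fixed misspecification of size $\varepsilon$. This does not cover corruptions concentrated in adaptively chosen rounds. Adversarial kernel bandits [10, 11] allow the reward function to change, but require it to remain in an RKHS ball.

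**Related work on corrupted bandits.** For finitely many arms, the multiplicative bound of [12] was made additive in [13]. Deterministic epoch lengths then removed the number of arms from the corruption term of that method [14, 15]. For linear bandits in dimension $d$, the optimal corruption term is $\tilde\Theta(dC)$ or $\tilde\Theta(\sqrt d\,C)$, according to whether the adversary sees the action [16, 17]. When it does not, model selection can remove the need to know $C$ [18], but does not reduce its coefficient. Corrupted Lipschitz bandits are studied in [19]. Both [16] and [19] show that an action-observing adversary with a budget comparable to the uncorrupted regret can force linear regret. This is one endpoint of our trade-off.

We borrow the epoch structure of [13–15], barycentric spanners [20], a construction of norming sets [21], Lepski's interval-intersection rule [22, 23], and the INF algorithm [24] with implicit exploration [25]. The main new steps are the following:

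- We estimate the function on every near-optimal set at every spatial scale, so that coarse scales protect fine ones (Lemmas 4 and 6).
- A Carleson-type packing argument shows that all scales together cost only a constant times as much as one (Lemma 7).
- We measure gaps against the reward earned by a finite-arm learner, instead of the largest estimate. This avoids a union bound over the domain (Lemmas 5 and 8).

**Outline.** Section 2 states the problem. Section 3 treats general kernels and introduces the method. Section 4 gives the main result, and Section 5 gives matching lower bounds. Proofs are in the supplementary material.

## 2 Problem Statement

Let $D\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel with $k(x,x)\le1$. We rescale so that the bound $B_0$ of [1] equals $1$. The unknown function $f$ then lies in
$$\mathcal F=\{g:\|g\|_k\le B,\ \sup\nolimits_D|g|\le1\}.$$
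Round $t=1,\dots,T$ proceeds as follows:

- The player chooses a distribution $\Phi_t$ on $D$.
- Knowing $f$, the entire past and $\Phi_t$, the adversary chooses a Borel function $c_t:D\to[-1,1]$.
- The player draws $x_t\sim\Phi_t$ and observes $\tilde y_t=f(x_t)+c_t(x_t)+\zeta_t$. The noise $\zeta_t\sim\mathcal N(0,\sigma^2)$ is independent, with $\sigma>0$.

Fix a maximizer $x^*$ of $f$, and put $f^*=f(x^*)$ and $\Delta=f^*-f$. The regret is $R_T=\sum_t\Delta(x_t)$. The corruption levels are
$$C_\infty=\sum_{t=1}^T\sup_D|c_t|,\qquad C_p=\sum_{t=1}^T\|c_t\|_{L^p(\Phi_t)}\quad(1\le p<\infty).$$
The quantity $C_\infty$ is the $C$ of [1]. A smaller $p$ makes it cheaper to corrupt rarely played points. Appendix I relates $C_1$ to the budget $\sum_t|c_t(x_t)|$ of an adversary that sees $x_t$.

We write $\lambda(g)=\int g\,d\lambda$ and $\|g\|_S=\sup_S|g|$. The space of polynomials of total degree at most $n$ is $\mathcal P_n$. The information gain is $\gamma_T=\max\frac12\ln\det(I+K_T)$, maximized over kernel matrices of $T$ points. The expectation $\mathbb E_t$ conditions on the past and on $c_t$. As in [1], we assume that the optimization steps in the algorithms can be carried out exactly.

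### 2.1 Epochs and probes

Epoch $j=0,\dots,J=\lfloor\log_2T\rfloor$ has $T_j=2^j$ rounds. For the analysis we complete the last epoch with uncorrupted rounds, which can only increase the regret. Let $C_{p,j}$ be the part of $C_p$ spent in epoch $j$.

At the start of epoch $j$, our algorithms fix a measure $\Gamma_j$ of mass at most $1$. Each round is an *exploration round* with probability $\Gamma_j(D)$, in which case $x_t\sim\Gamma_j/\Gamma_j(D)$. The other rounds are *exploitation rounds*.

A *probe of weight $q$* is a probability measure $\lambda$ with $q\lambda\le\Gamma_j$. We estimate $\lambda(f)$ by
$$\hat y(\lambda)=\frac1{T_j}\sum_{t\text{ exploring in epoch }j}\frac{d\lambda}{d\Gamma_j}(x_t)\,\tilde y_t .$$

**Lemma 1.** *For a probe of weight $q$, write $\hat y(\lambda)=\lambda(f)+T_j^{-1}\sum_t\lambda(c_t)+N(\lambda)$, where the sum is over epoch $j$. Then $\sum_t\lambda(|c_t|)\le q^{-1/p}C_{p,j}$ for every $p$. Moreover, conditionally on the earlier epochs,*
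$$\mathbb P(|N(\lambda)|>y)\le2\exp\Big(-\frac{T_j\,q\,\min\{y,1\}^2}{20(1+\sigma)^2}\Big)\qquad(y>0).\tag{1}$$

For $p=\infty$, the bias bound does not depend on $q$. A rarely sampled probe is therefore as well protected as a frequently sampled one.

## 3 General Kernel Setting

For $\Lambda\ge1$, call the kernel *$(M,\Lambda,E)$-norming* if every nonempty $S\subseteq D$ contains a set $Z$ of at most $M$ points such that
$$\|g\|_S\le\Lambda\|g\|_Z+E\|g\|_k\quad\text{for all }g\text{ in the RKHS}.\tag{2}$$
Let $E_n=\sup_{\|g\|_k\le1}\min_{P\in\mathcal P_n}\|g-P\|_D$.

**Lemma 2.** *Every kernel is*

*(a) $(M,\sqrt M,\sqrt{2M/T})$-norming with $M=\lfloor3\gamma_T\rfloor+1$;*

*(b) $(M,2,3E_n)$-norming with $M=O_d((n\ln2n)^d)$, for every $n\ge1$.*

Given norming parameters, set $L=\ln(4M(J+1)^2/\delta)$ and
$$R=\max\big\{832(1+\sigma)\Lambda\sqrt{MTL},\ 64BET\big\}.$$

**Algorithm 1.** Start from $\hat f_0=0$. In epoch $j$:

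1. Put $\hat\Delta_j=\max\hat f_j-\hat f_j$ and $\epsilon_j=R/\sqrt{TT_j}$. The *layers* are the numbers $s=2^\ell\epsilon_j<4$, for integers $\ell\ge0$.
2. For each layer $s$, choose $Z_s$ satisfying (2) for $S=\{\hat\Delta_j\le s\}$.
3. Explore with $\Gamma_j=\sum_s\frac{\epsilon_j^2}{2Ms^2}\sum_{z\in Z_s}\delta_z$. In exploitation rounds, play a maximizer of $\hat f_j$.
4. Say that $g$ *fits* layer $s$ if $|g(z)-\hat y(\delta_z)|\le s/(64\Lambda)$ for all $z\in Z_s$. Choose $\hat f_{j+1}\in\mathcal F$ to fit as many consecutive layers as possible, starting from the largest.

No point is ever eliminated, and errors inherited from earlier epochs shrink faster than the epochs grow.

**Theorem 3.** *For an $(M,\Lambda,E)$-norming kernel, Algorithm 1 satisfies, with probability at least $1-\delta$ and an absolute implied constant,*
$$R_T=O\big((1+\sigma)\Lambda\sqrt{MTL}+BET+\Lambda C_\infty\big).$$

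For fixed $\sigma$ and any nonzero kernel, Lemma 2(a) gives
$$R_T=O\big(\gamma_T\sqrt{TL}+B\sqrt{\gamma_TT}+\sqrt{\gamma_T}\,C_\infty\big).$$
Up to constants, this is never worse than [1, Theorem 10]. Its last term is the kernel analogue of the $\sqrt d\,C$ term in [17].

Lemma 2(b) makes the coefficient of $C_\infty$ an absolute constant. For the squared exponential kernel, a degree $n=O(\ln T/\ln\ln T)$ gives $E_n\le1/T$ (Appendix B). Hence
$$R_T=O\Big(\sqrt{T(\ln T)^d\ln\tfrac{\ln T}{\delta}}+C_\infty\Big).$$

## 4 Matérn Kernel Setting

From now on, $D=[0,1]^d$ and $k$ is a Matérn kernel of smoothness $\nu>0$. Constants hidden by $\lesssim$ and $\asymp$ depend only on $d,k,B,\sigma$. In particular, they do not depend on $p$. Put $\beta=d/\nu$, and define
$$R^*_\delta=T\Big(\frac{\ln(e/\delta)}T\Big)^{\frac1{2+\beta}},\qquad \Psi_p(C,R)=T\Big[\frac CT\Big(\frac TR\Big)^{1/p}\Big]^{\theta},\qquad\frac1\theta=1+\frac{\beta-1}p .$$
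The exponent $\theta$ lies between $1$ and $1/\beta$. The two extreme cases are
$$\Psi_\infty(C,R)=C,\qquad\Psi_1(C,R)=T(C/R)^{\nu/d}.$$

The algorithm takes a target $R$ for its uncorrupted regret. Its resolution in epoch $j$ is
$$\epsilon_j=\frac RT\,\tau_j^{\,a-1},\qquad\text{where }\tau_j=T_j/T\text{ and }a=\min\{\beta,\tfrac12\}.$$

**Cubes.** For each $\ell\ge0$, partition $D$ into the dyadic cubes of side $2^{-\ell}$, with boundaries assigned so that the partitions are nested. Such a cube $Q$ has *level* $s_Q=s_02^{-\nu\ell}$, where $s_0$ is fixed below. Its volume is $|Q|=(s_Q/s_0)^\beta$.

In epoch $j$, the algorithm holds an estimate $\hat f_j:D\to[-1,1]$ and a baseline $b_j\in[-1,1]$. Let
$$S_Q=\{x\in Q:\hat f_j(x)\ge b_j-s_Q\}.$$
A cube is *active* if $s_Q\ge\epsilon_j$ and $S_Q\ne\emptyset$. An active cube is *flat* if $\sup_Q\hat f_j-\inf_Q\hat f_j\le s_Q$, and *steep* otherwise.

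**Probes.** Let $m=\lfloor\nu\rfloor$ and $M=(m+1)^d+1$. Each active cube receives at most $M$ probes, one of which is its *champion* $\lambda_Q$.

- For a flat cube, the probes are the uniform distributions on the $(m+1)^d$ cells of a regular grid on $Q$. Any one of them is the champion.
- For a steep cube, the probes are the point masses on a set $Z_Q\subseteq S_Q$. This set consists of a spanner of $S_Q$ for $\mathcal P_m$ (Appendix B) and one point where $\hat f_j\ge\sup_Q\hat f_j-s_Q$. That point gives the champion.

In both cases, every probe is concentrated on points of $Q$ with $\hat f_j\ge b_j-2s_Q$. The champion is concentrated on points with $\hat f_j\ge\sup_Q\hat f_j-s_Q$. By Appendix B, there is $\Lambda=\Lambda(d,m)\ge1$ such that
$$\|P\|_{S_Q}\le\Lambda\max_{\lambda\text{ probe of }Q}|\lambda(P)|\qquad(P\in\mathcal P_m).\tag{3}$$

With $c_0=(1-2^{-\nu})/(4M)$, the exploration measure is
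$$\Gamma_j=c_0\Big[\Big(\max_{Q\text{ flat}}\frac{\epsilon_j}{s_Q}\mathbf 1_Q(x)\Big)dx+\sum_{Q\text{ steep}}\frac{\epsilon_j}{s_Q}|Q|\sum_{z\in Z_Q}\delta_z\Big],\tag{4}$$
where an empty maximum is $0$. Its mass is at most $1/2$. Each probe of $Q$ has weight $q_j(s_Q)$, where
$$q_j(s)=c_1\epsilon_js^{\beta-1},\qquad c_1=c_0s_0^{-\beta}/M .$$
The maximum in (4) lets flat cubes at different scales share their samples.

**Constants.** Let $\varphi(v)=\mathbb E[1/(1+e^{v+\zeta_1})]$. This function is decreasing and $1$-Lipschitz, and $c_\sigma=\min_{|v|\le1}|\varphi'(v)|$ is positive. Set
$$K=\frac{57\cdot2^\nu}{c_\sigma},\qquad\kappa=\frac1{32K},\qquad\eta=\frac{2^{-\nu-1}\kappa}{4\Lambda+1}\le\frac1{64}.$$
By Appendix B, we can then fix $s_0\ge2$ so that
$$\min_{P\in\mathcal P_m}\|g-P\|_Q\le\eta s_Q\quad\text{for all }g\in\mathcal F\text{ and all cubes }Q.\tag{5}$$

**Finite-arm learner.** With $N$ arms and a parameter $\mu>0$, the learner draws $I_t\sim\pi_t$ and receives a loss $Y_t\in[0,1]$. It uses
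$$\hat Y_{t,i}=\frac{Y_t\mathbf 1\{I_t=i\}}{\pi_{t,i}+\mu},\qquad\pi_t=\arg\min_{\pi}\Big\{\mu\sqrt N\sum_{u<t}\langle\pi,\hat Y_u\rangle-2\sum_i\sqrt{\pi_i}\Big\},$$
where $\pi$ ranges over probability vectors.

**Algorithm 2.** Play arbitrarily until the first epoch $j_0$ with $\epsilon_{j_0}\le s_0$. Set $\hat f_{j_0}=0$ and $b_{j_0}=-1$. In each epoch $j\ge j_0$:

1. Form the probes and $\Gamma_j$, and put $\rho_j=1-\Gamma_j(D)$. Start a fresh learner whose arms are the $N_j$ active cubes, with $\mu=\epsilon_j/(6N_j)$. The cube $D$ is always active.
2. In each round, draw $I_t$ and, independently, the type of the round. When exploiting, play $x_t\sim\lambda_{I_t}$ and report $Y_t=1/(1+e^{\tilde y_t})$. When exploring, report $Y_t=0$.
3. At the end of the epoch, let $b_{j+1}$ be $(\rho_jT_j)^{-1}\sum_{t\text{ exploiting}}\tilde y_t$, clipped to $[-1,1]$.
4. For each active $Q$, choose $P_Q\in\mathcal P_m$ to minimize $\max_\lambda|\lambda(P_Q)-\hat y(\lambda)|$ over the probes of $Q$.
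5. For each $x$, start from $[-1,1]$ and go through the active cubes with $x\in S_Q$, from largest to smallest. At each cube, intersect the current interval with the closed interval of length $2^{-\nu}\kappa s_Q$ centered at $P_Q(x)$. Stop if the result would be empty. Let $\hat f_{j+1}(x)$ be the midpoint of the last nonempty interval.

### 4.1 Analysis

Since $R_T\le2T$, we may assume $R\le T$. Fix $p$ and let $\bar\Psi=\max\{R,\Psi_p(C_p,R)\}$. Lemmas 4, 6 and 8 concern any single sample path on which $\bar\Psi\le T$.

We first identify the levels that the adversary cannot disturb.

**Lemma 4.** *There are numbers $\psi_j\ge\epsilon_j+2C_{p,j}/T_j$ with $\sum_jT_j\psi_j\lesssim\bar\Psi$ such that*
$$q_j(s)^{-1/p}C_{p,j}\le\eta T_js/2\quad\text{for all }s\ge\psi_j.$$

Next we collect the effects of random noise. Call an active cube *unlucky* if one of its probes has $|N(\lambda)|>\eta s_Q/2$. Define the following quantities:

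- $v_j(Q)$ is the sum of $s_{Q'}$ over the cubes $Q'$ that are unlucky in epoch $j$, meet $Q$, and have $s_{Q'}\ge s_Q/32$. Put $V_{j_0}=0$ and $V_{j+1}=\kappa V_j+v_j$.
- $G_j(Q)=T_j^{-1}\sum_t\big(\mathbb E_tY_t-\mathbb E_t[Y_t\mid I_t=Q]\big)$ for active $Q$, with the sum over epoch $j$. For inactive $Q$ it is $0$.
- $n_j$ is the minimum of $2$ and $\big|T_j^{-1}\sum_t(w_t\tilde y_t-\mathbb E_t[w_t\tilde y_t])\big|$, where $w_t=\mathbf 1\{t\text{ exploiting}\}/\rho_j$.

With both sums restricted to cubes of level at least $\epsilon_j$, let
$$\xi_j=(n_j-\epsilon_j)_++\sum_{Q\ni x^*}\big[V_j(Q)+(G_j(Q)-s_Q)_+\big]+\sum_Q|Q|\,V_j(Q).$$
This variable does not depend on $p$.

**Lemma 5.** *There is a constant $A_0\ge1$ such that, if $R\ge A_0R^*_\delta$, then $\mathbb E\,\xi_j\lesssim\delta R/T$ for every $j$ and every adversary.*

Many cubes may be unlucky. Only those near $x^*$ and the average over the domain enter $\xi_j$, which is why no $\ln T$ factor appears.

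Let $\Pi_t=\sum_Q\pi_{t,Q}\lambda_Q$ be the exploitation distribution. Let $r_j$ be the average of $\Pi_t(\Delta)$ over epoch $j$, and put
$$\alpha_j=|b_j-f^*|,\qquad e_{j_0}=1,\qquad e_{j+1}=\kappa(e_j+\alpha_j)+\psi_j+\xi_j.$$

**Lemma 6.** *For $j\ge j_0$, we have $b_j-f^*\le e_j$ and $\alpha_{j+1}\le r_j+\psi_j+\xi_j$. Moreover, for every cube $Q$ and every $x\in Q$,*
$$|\hat f_j(x)-f(x)|\le\tfrac12\Delta(x)+\tfrac1{16}s_Q+e_j+V_j(Q).\tag{6}$$

Steep cubes do not share samples across scales. The following lemma controls their total cost.

**Lemma 7.** *The dyadic cubes with $\inf_Q\Delta\le6s_Q$ and $\sup_Q\Delta>s_Q/4$, taken over all scales, satisfy $\sum_Q|Q|\lesssim1$.*

We can now bound both kinds of regret within an epoch.

**Lemma 8.** *For $j\ge j_0$,*
$$r_j\le(K-1)(e_j+\psi_j+\xi_j),\qquad\Gamma_j(\Delta)\lesssim\epsilon_j+e_j+\alpha_j+\xi_j.$$

The first bound does not involve $\alpha_j$. The errors of the estimate and of the baseline therefore contract together, which gives the main theorem.

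**Theorem 9.** *Let $\delta\in(0,1)$ and $R\ge A_0R^*_\delta$. For every $f\in\mathcal F$ and every adversary, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R_T\lesssim R+\inf_{1\le p\le\infty}\Psi_p(C_p,R).$$
*If $C_p\le C$ almost surely, then also $\mathbb E R_T\lesssim R+\Psi_p(C,R)$.*

Taking $R=A_0R^*_\delta$ and $p=\infty$ gives the bound in the introduction. Fixing $\delta$ gives $\mathbb ER_T\lesssim T^{(\nu+d)/(2\nu+d)}+C$. For $\nu<1$, this last bound also follows by running an adversarial finite-arm algorithm on a fixed grid. That simpler argument does not exploit smoothness beyond Lipschitz continuity.

## 5 Optimal Dependence on the Corruption Level and Horizon

Part (a) below is the known uncorrupted lower bound [4, 5], which we prove in the form needed here. Part (b) shows that the trade-off in Theorem 9 is unavoidable.

**Theorem 10.** *There is a constant $c>0$, depending only on $d,k,B,\sigma$, such that the following hold for every algorithm.*

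*(a) For $\delta\le1/32$, some uncorrupted instance has $R_T\ge c\min\{T,R^*_\delta\}$ with probability greater than $\delta$.*

*(b) Suppose that $R\ge1$ and that $\mathbb P(R_T\le R)\ge3/4$ on every uncorrupted instance. Then for all $p$ and $C>0$, some instance with $C_p\le C$ has*
$$R_T\ge c\min\{T,\Psi_p(C,R)\}-R$$
*with probability at least $1/2$.*

Let $\mathcal R_{\mathcal A}(p,C)$ be the worst-case expected regret of algorithm $\mathcal A$ over $f\in\mathcal F$ and adversaries with $C_p\le C$.

**Corollary 11.** *For every algorithm $\mathcal A$, there is a value of $R$ for which Algorithm 2 has worst-case expected regret $\lesssim\mathcal R_{\mathcal A}(p,C)$, simultaneously for all $p$ and $C$. Moreover, for $C\le T$,*
$$\inf_{\mathcal A}\mathcal R_{\mathcal A}(p,C)\asymp T^{\frac{\nu+d}{2\nu+d}}+T\Big(\frac CT\Big)^{\frac{\nu}{\nu+d/p}}.$$

At $p=1$, the second term matches the lower bound of [5]. For $p=\infty$, a single choice of $R$ attains the minimax rate for every $C$. For every finite $p$, no single algorithm does so, because $\Psi_p(C,R)$ grows polynomially as $R$ decreases.

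For example, take $\nu=d$, $p=1$ and $C=\sqrt T$. The minimax regret has order $T^{3/4}$. Among algorithms that keep the optimal uncorrupted regret $T^{2/3}$, the best possible order is $T^{5/6}$.

## 6 Conclusion

For Matérn kernels, an unknown corruption level in the model of [1] adds only $O(C)$ to the minimax regret. Against stronger adversaries, $\Psi_p$ describes the price of not knowing the budget, up to constants.

We have not optimized the constants, which grow at least exponentially with $d$, and we make no claim of computational efficiency. For other kernels, Theorem 3 gives upper bounds only, and we leave the exact trade-off open.

## References

[1] I. Bogunovic, A. Krause, J. Scarlett. Corruption-tolerant Gaussian process bandit optimization. AISTATS 2020.

[2] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML 2010.

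[3] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS 2022.

[4] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT 2017.

[5] X. Cai, J. Scarlett. On lower bounds for standard and robust Gaussian process bandit optimization. ICML 2021.

[6] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[7] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: Generalization to Hölder space. AISTATS 2021.

[8] I. Bogunovic, Z. Li, A. Krause, J. Scarlett. A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits. arXiv:2202.01850.

[9] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

[10] S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.

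[11] Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.

[12] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC 2018.

[13] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT 2019.

[14] F. Ghaffari, X. Wang, J. Zuo, M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167.

[15] Z. Hu, C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. arXiv:2502.07514.

[16] J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS 2022.

[17] H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. NeurIPS 2024.

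[18] C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT 2022.

[19] Y. Kang, C.-J. Hsieh, T. C. M. Lee. Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543.

[20] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC 2004.

[21] T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. Ann. Polon. Math., 2012.

[22] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.

[23] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. Math. Methods Statist., 1997.

[24] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.

[25] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.

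[26] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

# Supplementary Material

## A Proof of Lemma 1 (Bias and Noise of a Probe)

For finite $p$, the inequality $q\lambda\le\Phi_t$ gives
$$\lambda(|c_t|)\le\lambda(|c_t|^p)^{1/p}\le q^{-1/p}\|c_t\|_{L^p(\Phi_t)}.$$
The case $p=\infty$ is immediate.

We prove (1) for $N=T_j^{-1}\sum_t(w_t\tilde y_t-\mathbb E_t[w_t\tilde y_t])$, where $w_t\in[0,1/q]$ is any weight determined before $\zeta_t$ with $\mathbb E_tw_t=1$. This covers probes. With $q=1/2$, it also covers the baseline.

Let $\bar\sigma=1+\sigma$ and $|u|\le q/(4\bar\sigma)$. Integrating out $\zeta_t$ turns $e^{uw_t\tilde y_t}$ into $e^z$, where
$$z=uw_t(f+c_t)(x_t)+\tfrac12u^2w_t^2\sigma^2,\qquad|z|\le2\bar\sigma|u|w_t\le\tfrac12.$$
Using $e^z\le1+z+z^2$ and $\mathbb E_tw_t^2\le1/q$, we obtain
$$\mathbb E_te^{uw_t\tilde y_t}\le\exp\big(u\,\mathbb E_t[w_t\tilde y_t]+5\bar\sigma^2u^2/q\big).$$
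Chernoff's bound with $u=\pm q\min\{y,1\}/(10\bar\sigma^2)$ proves (1). ∎

We will also use the following. For adapted $X_t\in[0,1]$, each of
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\ln\tfrac1\delta,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ln\tfrac1\delta\tag{7}$$
holds with probability at least $1-\delta$. Both follow from Markov's inequality, since $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

## B Proof of Lemma 2 (Norming Sets and Polynomial Approximation)

**Part (a).** If $M>T$, the claim follows from $\|g\|_D\le\|g\|_k$. Otherwise let $u=\lfloor T/M\rfloor\ge T/(2M)$. With the feature map $\phi(x)=k(x,\cdot)$, put
$$H_Z=I+u\sum_{z\in Z}\phi(z)\otimes\phi(z).$$
Starting from $Z=\emptyset$, add points $x\in S$ for as long as one has $u\langle\phi(x),H_Z^{-1}\phi(x)\rangle>1$.

Each addition more than doubles $\det H_Z$. If there were $M$ additions, then repeating each point $u$ times would give $2\gamma_T>M\ln2$, contrary to $M>3\gamma_T$. So the procedure stops earlier. Cauchy–Schwarz then gives, for $x\in S$,
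$$g(x)^2\le u^{-1}\langle g,H_Zg\rangle\le u^{-1}\|g\|_k^2+M\|g\|_Z^2,$$
where $\|g\|_\emptyset=0$. This implies (2).

**Spanners [20].** Let $P_1,\dots,P_N$ be a basis of $\mathcal P_n$ restricted to $S$. Choose $z_1,\dots,z_N\in S$ so that $|\det(P_i(z_l))|$ is at least half its supremum. We call this set $Z$ a *spanner*. By Cramer's rule, the associated Lagrange functions are bounded by $2$ on $S$. Hence
$$\|P\|_S\le2\dim(\mathcal P_n)\,\|P\|_Z\qquad(P\in\mathcal P_n).\tag{8}$$

**Part (b).** Following [21], take a spanner for $\mathcal P_{rn}$ and apply (8) to $P^r$. Some $r=O_d(\ln2n)$ satisfies $2(rn+1)^d\le2^r$. For this $r$, we get $\|P\|_S\le2\|P\|_Z$ for all $P\in\mathcal P_n$. Applying this to a best approximation of $g$ gives $\|g\|_S\le2\|g\|_Z+3E_n\|g\|_k$. ∎

**Proof of (3).** For steep cubes, use (8).

For flat cubes, suppose that a univariate polynomial of degree at most $m$ has zero average on $m+1$ adjacent intervals. Its antiderivative takes the same value at $m+2$ points, so the polynomial is zero. By taking tensor products, the $(m+1)^d$ cell averages determine any $P\in\mathcal P_m$. Equivalence of norms and rescaling give (3).

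**Approximation errors.** For a stationary kernel with spectral density $\hat k$, every RKHS function has the form
$$g(x)=\int e^{i\omega\cdot x}u(\omega)\hat k(\omega)\,d\omega,\qquad\int|u|^2\hat k=\|g\|_k^2.$$
On a set $S$ of diameter $h$, approximate $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $n$ about a point of $S$, or by zero, whichever has the smaller error bound. Taking real parts and using Cauchy–Schwarz gives
$$\min_{P\in\mathcal P_n}\|g-P\|_S^2\le\|g\|_k^2\int\min\Big\{1,\frac{(h|\omega|)^{n+1}}{(n+1)!}\Big\}^2\hat k(\omega)\,d\omega.$$

For the Matérn kernel, $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. With $n=m$, the integral is $O(h^{2\nu})$ because $m+1>\nu$. Thus (5) holds for large enough $s_0$.

For the squared exponential kernel, Gaussian moments bound the integral by $A^{n+1}/(n+1)!$ for a constant $A$. Thus $E_n\le1/T$ for some $n=O(\ln T/\ln\ln T)$.

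## C Proof of Theorem 3 (Regret Bound for General Kernels)

The measure $\Gamma_j$ has mass at most $2/3$. In epoch $j$, we have $\Phi_t(\hat\Delta_j)\le\sum_s\epsilon_j^2/(2s)\le\epsilon_j$.

**Noise.** Since $\epsilon_j\ge4/T$, each epoch has at most $J+1$ layers. A probe in layer $s$ has weight $q$ with $T_jqs^2=R^2/(2MT)$. By (1) and a union bound, with probability at least $1-\delta/2$, every probe in every layer $s$ has $|N|\le s/(128\Lambda)$. We work on this event.

Let $u_j$ be the largest layer that $f$ does not fit, or $\epsilon_j$ if there is none. Lemma 1 gives
$$u_j\le\epsilon_j+128\Lambda C_{\infty,j}/T_j.$$

**One epoch.** We claim that
$$|\hat f_{j+1}-f|\le\tfrac18\hat\Delta_j+u_j.\tag{9}$$
This is trivial if $u_j\ge2$. Otherwise the largest layer lies in $[2,4)$. The function $f$ fits all layers above $u_j$, and hence so does $\hat f_{j+1}$.

Given $x$, take the smallest layer $s$ with $s>u_j$ and $s\ge\hat\Delta_j(x)$. Then $s\le2\max\{u_j,\hat\Delta_j(x)\}$. By (2) and $s\ge64BE$,
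$$|\hat f_{j+1}(x)-f(x)|\le s/32+2BE\le s/16,$$
which proves (9).

**Summation.** Let $e_j\ge0$ be the smallest number with $|\hat f_j-f|\le\Delta/4+e_j$ on $D$. Then $|\max\hat f_j-f^*|\le e_j$, so $|\hat\Delta_j-\Delta|\le\Delta/4+2e_j$. Together with (9), this gives
$$e_{j+1}\le\tfrac14e_j+u_j,\qquad\Phi_t(\Delta)\le\tfrac43(\epsilon_j+2e_j).$$
As $e_0\le1$ and $T_{j+1}=2T_j$, we get $\sum_jT_je_j\le2+4\sum_jT_ju_j$. Since $\sum_jT_j\epsilon_j=O(R)$, it follows that $\sum_t\Phi_t(\Delta)=O(R+\Lambda C_\infty)$.

Finally, apply (7) to $\Delta(x_t)/2$ with failure probability $\delta/2$. The additional $O(L)$ term is $O(R)$ if $L\le T$. If $L>T$, the theorem is trivial. ∎

## D Proof of Lemma 4 (Levels Affected by Corruption)

If $C_p=0$, take $\psi_j=\epsilon_j$. Otherwise write $\Psi=\Psi_p(C_p,R)$ and $\chi_j=C_{p,j}/C_p$, and define
$$\psi_j=\epsilon_j+A_1\bar\Psi\,\frac{\tau_j+\chi_j}{T_j},\qquad A_1=\Big(\frac2{c_1\eta}\Big)^{\max\{1,1/\beta\}}.$$
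We have $\sum_jT_j\epsilon_j=R\sum_j\tau_j^a\lesssim R$, together with $\sum_j\tau_j\le2$ and $\sum_j\chi_j\le1$. Hence $\sum_jT_j\psi_j\lesssim\bar\Psi$.

The map $s\mapsto s(Rs^{\beta-1}/T)^{1/p}$ is increasing, and equals $C_p/T$ at $s=\Psi/T$. At $s=\bar\Psi/T\in[R/T,1]$ it is at most $s$. Thus $C_p\le\bar\Psi$, which gives $\psi_j\ge\epsilon_j+2C_{p,j}/T_j$.

For the last claim, put $\psi_j^*=(C_{p,j}\epsilon_j^{-1/p}/T_j)^\theta$. Direct substitution gives
$$\frac{q_j(s)^{-1/p}C_{p,j}}{T_js}\le\frac1{c_1}\Big(\frac{\psi_j^*}s\Big)^{1/\theta},\qquad T_j\psi_j^*=\Psi\,\chi_j^\theta\,\tau_j^{\theta(\beta-a)/p}.$$
Since $1-\theta=\theta(\beta-1)/p$ and $a\le\min\{\beta,1\}$, the exponent of $\tau_j$ is at least $\max\{0,1-\theta\}$.

If $\theta\ge1$, then $T_j\psi_j^*\le\Psi\chi_j$. If $\theta<1$, then $T_j\psi_j^*\le\Psi\chi_j^\theta\tau_j^{1-\theta}\le\Psi(\chi_j+\tau_j)$. In both cases $\psi_j\ge A_1\psi_j^*$. The displayed ratio is therefore at most $\eta/2$ for $s\ge\psi_j$. ∎

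## E Proof of Lemma 5 (Total Effect of the Noise)

We first bound the regret of the finite-arm learner, combining the arguments of [24] and [25].

**Lemma 12.** *Let $\bar Y_{t,i}=\mathbb E_t[Y_t\mid I_t=i]$. For a fixed arm $i$ and $y\ge1$, with probability at least $1-2e^{-y}$,*
$$\sum_{t=1}^n(\mathbb E_tY_t-\bar Y_{t,i})\le3\mu Nn+5y/\mu.$$

*Proof.* We may assume $\mu N\le1$, since otherwise the bound is trivial. The standard inequality for follow-the-regularized-leader [26, Theorem 28.5], specialized to our regularizer, reads
$$\sum_t\big(\langle\pi_t,\hat Y_t\rangle-\hat Y_{t,i}\big)\le\frac2\mu+\sum_{t,l}\Big[(\pi_{t,l}-\pi_{t+1,l})\hat Y_{t,l}-\frac{(\sqrt{\pi_{t,l}}-\sqrt{\pi_{t+1,l}})^2}{\mu\sqrt{N\pi_{t,l}}}\Big].$$
Since $u-u'\le2\sqrt u(\sqrt u-\sqrt{u'})$, each bracket is at most $\mu\sqrt N\,\pi_{t,l}^{3/2}\hat Y_{t,l}^2$. Also, $Y_t=\langle\pi_t,\hat Y_t\rangle+\mu\hat Y_{t,I_t}$ and $\pi_{t,l}\hat Y_{t,l}\le1$. Therefore
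$$\sum_t(Y_t-X_t)\le\frac2\mu+\sum_t\hat Y_{t,i},\qquad X_t=\frac{\mu(1+\sqrt{N\pi_{t,I_t}})}{\pi_{t,I_t}+\mu}.$$
Here $0\le X_t\le2$ and $\mathbb E_tX_t\le2\mu N$. By the Azuma–Hoeffding inequality, replacing each $Y_t-X_t$ by its conditional mean costs at most $3\sqrt{ny/2}\le\mu n+2y/\mu$, except with probability $e^{-y}$.

Let $z=\mu Y_t\mathbf 1\{I_t=i\}/\pi_{t,i}$. Then $\mu\hat Y_{t,i}\le z/(1+z)\le\ln(1+z)$, so $\mathbb E_te^{\mu\hat Y_{t,i}}\le e^{\mu\bar Y_{t,i}}$. Hence $\sum_t(\hat Y_{t,i}-\bar Y_{t,i})\le y/\mu$, except with probability $e^{-y}$. Adding these bounds proves the lemma. ∎

Now let $\epsilon_*=R/T$. For $s\ge\epsilon_j$, put $y_j(s)=T_j\epsilon_j^{1+\beta}s$. Since $T_j\epsilon_j^2\ge T\epsilon_*^2$ and $\epsilon_j\ge\epsilon_*$,
$$y_j(s)\ge T\epsilon_*^{2+\beta}\Big(\frac{\epsilon_j}{\epsilon_*}\Big)^{\beta}\frac s{\epsilon_j}\ge A_0\ln\frac e\delta\cdot\Big(\frac s{\epsilon_*}\Big)^a\ge A_0\Big(\ln\frac e\delta+a\ln\frac s{\epsilon_*}\Big).\tag{10}$$

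Each of the following events has probability at most $2Me^{-c\,y_j(s)}$, for a constant $c>0$ that does not depend on $A_0$:

- *A given cube of level $s$ is unlucky in epoch $j$.* Use (1), with $s\le s_0$ and $T_jq_j(s)s^2\ge c_1y_j(s)$.
- *$n_j>s$.* This requires $s<2$. Use (1), with $q=1/2$ and $T_js^2\ge s_0^{-\beta}y_j(s)$.
- *$G_j(Q)>s$ for a given cube $Q$.* Condition on the earlier epochs and use Lemma 12 with $y=T_j\epsilon_js/(60N_j)$. As $N_j\le2(s_0/\epsilon_j)^\beta$, we have $y\gtrsim y_j(s)$. In particular, $y\ge1$ when $A_0$ is large.

By (10), we can fix $A_0$ so that all three probabilities are at most $\delta(\epsilon_*/s)^2$. Integrating the last two tail bounds gives, for $s_Q\ge\epsilon_j$,
$$\mathbb E(n_j-\epsilon_j)_+\le\delta\epsilon_*,\qquad\mathbb E(G_j(Q)-s_Q)_+\le\delta\epsilon_*^2/s_Q.$$

At any one level $s\ge s_Q/32$, at most $32^\beta$ cubes meet $Q$. Summing over these levels gives $\mathbb Ev_j(Q)\lesssim\delta\epsilon_*^2/s_Q$. The same bound holds for $V_j(Q)$, because $\kappa\le1/2$.

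At each level, one cube contains $x^*$, and the volumes of all cubes sum to $1$. Summing over the levels $s\ge\epsilon_j$ gives
$$\mathbb E\xi_j\lesssim\delta\epsilon_*+\sum_s\delta\epsilon_*^2/s\lesssim\delta\epsilon_*.\qquad∎$$

## F Proof of Lemma 6 (Accuracy of the Estimate and the Baseline)

**Baseline.** Before clipping, $b_{j+1}$ equals $f^*-r_j+T_j^{-1}\sum_t\Pi_t(c_t)$ plus the noise term that defines $n_j$. Since $\Pi_t\le2\Phi_t$, the corruption term has absolute value at most $2C_{p,j}/T_j$.

Clipping moves the value toward $f^*$ and leaves it within $2$ of $f^*$. Moreover, $2C_{p,j}/T_j+n_j\le\psi_j+\xi_j$. Hence
$$-r_j-\psi_j-\xi_j\le b_{j+1}-f^*\le\psi_j+\xi_j\le e_{j+1}.$$
Together with $b_{j_0}=-1$, this proves both claims about the baseline.

**Accurate cubes.** Call an active cube *accurate* if all its probes satisfy $|\hat y(\lambda)-\lambda(f)|\le\eta s_Q$. By Lemmas 1 and 4, an inaccurate active cube is unlucky or has $s_Q<\psi_j$.

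Let $Q$ be accurate, and let $P$ approximate $f$ as in (5). All residuals $|\lambda(P)-\hat y(\lambda)|$ are at most $2\eta s_Q$, so the same holds for $P_Q$. Applying (3) to $P_Q-P$ gives
$$\|P_Q-f\|_{S_Q}\le(4\Lambda+1)\eta s_Q=2^{-\nu-1}\kappa s_Q.$$
Thus the interval of $Q$ in Step 5 contains $f(x)$ for every $x\in S_Q$.

**Intersection.** Fix $x$. Let $Q'$ be the largest dyadic cube containing $x$ for which at least one of the following holds:

- $s_{Q'}<\epsilon_j$;
- $s_{Q'}<b_j-\hat f_j(x)$;
- $Q'$ is active and inaccurate.

If $Q'=D$, only the third case is possible, and $|\hat f_{j+1}(x)-f(x)|\le2\le s_{Q'}$. Otherwise, every strict ancestor of $Q'$ is used in Step 5 and has an interval containing $f(x)$. Both $f(x)$ and $\hat f_{j+1}(x)$ then lie in the parent's interval, whose length is $\kappa s_{Q'}$.

For any cube $Q\ni x$, an unlucky $Q'$ satisfies $s_{Q'}\le s_Q/32+v_j(Q)$. In all cases, therefore,
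$$|\hat f_{j+1}(x)-f(x)|\le\kappa\big(b_j-\hat f_j(x)\big)_++\psi_j+\tfrac1{32}s_Q+v_j(Q).\tag{11}$$

Inequality (6) holds at $j_0$ because $e_{j_0}=1$. If it holds at $j$, then
$$\big(b_j-\hat f_j(x)\big)_+\le\alpha_j+\tfrac32\Delta(x)+\tfrac1{16}s_Q+e_j+V_j(Q).$$
Substituting this into (11) and using $\kappa\le1/32$ proves (6) at $j+1$. ∎

## G Proof of Lemma 7 (Packing Across Scales)

By equivalence of norms on $\mathcal P_m$, there is an integer $i\ge1$ with the following property. Every $P\in\mathcal P_m$ oscillates by at most $\|P\|_Q/8$ on each dyadic subcube $i$ generations below $Q$. Increase $i$, if necessary, so that $6\cdot2^{-\nu i}\le1/8$.

Let $Q$ belong to the family, and put $H=\sup_Q\Delta>s_Q/4$. By (5), $\Delta$ is within $\eta s_Q\le H/16$ of a polynomial $P$ on $Q$, and $\|P\|_Q\le2H$. Choose a subcube $Q^\circ$, $i$ generations below $Q$, on which $\sup\Delta=H$. Then
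$$\inf_{Q^\circ}\Delta\ge H-\tfrac14H-\tfrac18H>\tfrac18s_Q.$$

Any cube in the family that is at least $i$ generations finer than $Q$ has $\inf\Delta\le s_Q/8$. It cannot be contained in $Q^\circ$, so it is disjoint from $Q^\circ$.

Each point therefore lies in at most $i$ of the sets $Q^\circ$. It follows that
$$\sum_Q|Q|=2^{di}\sum_Q|Q^\circ|\le i\,2^{di}.\qquad∎$$

## H Proof of Lemma 8 (Regret Within an Epoch)

**Exploitation.** Let $s^*=4(e_j+\psi_j+\xi_j)$. If $s^*>s_0$, then $r_j\le2\le s^*$, which suffices. Otherwise, let $Q$ be the smallest cube containing $x^*$ whose level $s=s_Q$ is at least $s^*$. Then $\epsilon_j\le s\le2^\nu s^*$.

Since $V_j(Q)\le\xi_j$, inequality (6) gives $|\hat f_j-f|\le(\Delta+s)/2$ on $Q$. Hence $b_j-\hat f_j(x^*)\le e_j+s/2\le s$, so $Q$ is active.

The champion is concentrated on points of $Q$ with $\hat f_j\ge\hat f_j(x^*)-s$. At such points $\Delta\le2s+\Delta/2$, so $\lambda_Q(\Delta)\le4s$. Lemmas 1 and 4 also give $\sum_t\lambda_Q(|c_t|)\le T_js$.

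The properties of $\varphi$, together with $\rho_j\in[\frac12,1]$ and $\rho_j\Pi_t\le\Phi_t$, yield
$$\mathbb E_tY_t=\rho_j\Pi_t\big(\varphi(f+c_t)\big)\ge\rho_j\varphi(f^*)+\tfrac12c_\sigma\Pi_t(\Delta)-\Phi_t(|c_t|),$$
$$\mathbb E_t[Y_t\mid I_t=Q]=\rho_j\lambda_Q\big(\varphi(f+c_t)\big)\le\rho_j\varphi(f^*)+\lambda_Q(\Delta)+\lambda_Q(|c_t|).$$
Subtract and average over the epoch. Using $G_j(Q)\le s+\xi_j$, we get
$$\tfrac12c_\sigma r_j\le G_j(Q)+C_{p,j}/T_j+5s\le6s+\xi_j+\psi_j\le7s.$$
Thus $r_j\le56\cdot2^\nu c_\sigma^{-1}(e_j+\psi_j+\xi_j)$, which implies the first claim.

**Exploration.** Let $Q$ be active, and put $h_Q=e_j+\alpha_j+V_j(Q)$. At any point of $Q$ with $\hat f_j\ge b_j-2s_Q$, inequality (6) gives
$$\Delta\le5s_Q+2h_Q.\tag{12}$$
This covers all of $Q$ if it is flat, and all of $Z_Q$ if it is steep. Summing over active cubes, let
$$\Sigma=\sum_Q\frac{\epsilon_j}{s_Q}|Q|\,h_Q\lesssim e_j+\alpha_j+\xi_j.$$
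We bound the contributions to $\Gamma_j(\Delta)$ in (4) separately.

- *Flat cubes.* At each point, apply (12) to a cube attaining the maximum in (4). The contribution is at most $5\epsilon_j+2\Sigma$.
- *Steep cubes with $h_Q>s_Q/16$.* Here (12) gives $\Delta\le82h_Q$ on $Z_Q$. The contribution is $O(\Sigma)$.
- *Steep cubes with $h_Q\le s_Q/16$.* Here $\Delta\le6s_Q$ on $Z_Q$. If $\sup_Q\Delta\le s_Q/4$, then (6) gives $|\hat f_j-f|\le s_Q/4$ on $Q$, and $Q$ would be flat. So these cubes belong to the family of Lemma 7. Their contribution is at most $6M\epsilon_j\sum_Q|Q|\lesssim\epsilon_j$.

Adding the three contributions proves the second claim. ∎

## I Proof of Theorem 9 (Regret Bound for the Matérn Kernel)

Fix $p$ and a sample path with $\bar\Psi\le T$. Lemmas 6 and 8 give $\alpha_{j+1}\le K(e_j+\psi_j+\xi_j)$. Put $U_j=e_j+\alpha_j/(8K)$. Since $\kappa=1/(32K)$,
$$U_{j+1}\le\big(\kappa+\tfrac18\big)e_j+\kappa\alpha_j+2(\psi_j+\xi_j)\le\tfrac14U_j+2(\psi_j+\xi_j).$$
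Multiplying by $T_{j+1}=2T_j$ and summing gives
$$\sum_{j\ge j_0}T_jU_j\le2T_{j_0}U_{j_0}+8\sum_{j\ge j_0}T_j(\psi_j+\xi_j).$$
We have $U_{j_0}\le2$ and $T_{j_0}\le1+\sum_{j<j_0}T_j\epsilon_j\lesssim R$. The rounds before epoch $j_0$ cost at most $2T_{j_0}$.

Let $W=\sum_{j\ge j_0}T_j\xi_j$. Since $\Phi_t=\Gamma_j+\rho_j\Pi_t$, Lemmas 4 and 8 now give
$$\sum_{t\le T}\Phi_t(\Delta)\lesssim R+\Psi_p(C_p,R)+W.\tag{13}$$
If $\bar\Psi>T$, then (13) is trivial. It therefore holds on every path, for all $p$ at once.

Lemma 5 gives $\mathbb EW\lesssim\delta R$. Taking expectations in (13) proves the expected regret bound.

By Markov's inequality, $W\lesssim R$ with probability at least $1-\delta/2$. By (7), $R_T\le2\sum_t\Phi_t(\Delta)+2\ln(2/\delta)$ with probability at least $1-\delta/2$. Finally, $R^*_\delta\le R\le T$ implies $\ln(e/\delta)\le R$. This proves the high-probability bound. ∎

**Adversaries that see the action.** Suppose the adversary chooses a corruption in $[-1,1]$ after seeing $x_t$, with total magnitude at most $C$. Its plan for round $t$ is a function $c_t(\cdot)$, as observed in [17]. By (7), $C_1\le2C+2\ln(1/\delta)$ with probability at least $1-\delta$.

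For $R^*_\delta\le R\le T$, we have $T(\ln(1/\delta)/R)^{1/\beta}\le R$. Theorem 9 therefore gives
$$R_T\lesssim R+T(C/R)^{\nu/d}$$
with probability at least $1-2\delta$.

## J Proof of Theorem 10 and Corollary 11 (Lower Bounds)

We use bump functions as in [4, 5]. Fix a smooth function $\phi$ supported in $(0,1)^d$, with $0\le\phi\le\max\phi=1$. The Fourier formula for the Matérn norm gives $\|\phi(\cdot/h)\|_k\le Ah^{-\nu}$ for $h\le1$ and a constant $A$. The same bound holds for translates.

For $s$ below a small constant, take $h=(3As/B)^{1/\nu}\le1/4$. Let $f_0=s\phi(\cdot/h)$, which vanishes on $D'=[\frac12,1]^d$. Place translates $g_1,\dots,g_N$ of $2f_0$ in $D'$, with disjoint supports $D_i$, where $N\gtrsim s^{-\beta}$ and $N\ge4$. The functions $f_0$, $g_i$ and $f_0+g_i$ all lie in $\mathcal F$.

**Part (a).** Under the zero function, some $D_i$ is visited at most $T/N$ times in expectation. Let $\mathcal E$ be the event that it is visited at most $T/2$ times. Then $\mathbb P_0(\mathcal E)\ge1/2$. Data processing and the chain rule give
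$$\tfrac12\ln\frac1{\mathbb P_{g_i}(\mathcal E)}-\ln2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{g_i})\le\frac{2s^2T}{\sigma^2N}\lesssim Ts^{2+\beta}.$$
Take $s=c\min\{1,R^*_\delta/T\}$, with $c$ small enough that the divergence is at most $\frac14\ln(1/\delta)$. Since $\delta\le1/32$, it follows that $\mathbb P_{g_i}(\mathcal E)>\delta$. On $\mathcal E$, the regret under $g_i$ is at least $sT$.

**Part (b).** Take $s=c\min\{1,\Psi_p(C,R)/T\}$, and run the algorithm on $f_0$ without corruption. Let $t^*$ be the first round at which the number of visits to $D'$ exceeds $R/s$, or $T$ if there is no such round. Then
$$\mathbb E\sum_{t\le t^*}\Phi_t(D')\le R/s+1\le2R/s.$$
By averaging and Markov's inequality, some $i$ satisfies $\sum_{t\le t^*}\Phi_t(D_i)\le8R/(sN)$ with probability at least $3/4$.

Each visit to $D'$ costs $s$. So $R_T\le R$ implies that there are at most $R/s$ such visits, and that $t^*=T$. With probability at least $1/2$, therefore, both of the following hold:
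$$\#\{t:x_t\in D'\}\le R/s,\qquad\sum_{t\le T}\Phi_t(D_i)\le\frac{8R}{sN}.\tag{14}$$

On this event, concavity bounds the cost of using $c_t=-g_i$ in every round by
$$2sT\Big(\frac{8R}{sNT}\Big)^{1/p}\lesssim Ts^{1/\theta}\Big(\frac RT\Big)^{1/p}=C\Big(\frac{sT}{\Psi_p(C,R)}\Big)^{1/\theta}.$$
This includes $p=\infty$. Since $1/\theta\ge\min\{1,\beta\}$, the cost is at most $C$ for a small enough $c$ that does not depend on $p$.

Now let the true function be $f_0+g_i$. The adversary uses $c_t=-g_i$ until doing so would exceed its budget, and uses $c_t=0$ afterward. Couple this run with the preceding one through the same noise and internal randomness. On the event (14), the two runs coincide. Every round outside $D'$ now costs at least $s$, so $R_T\ge sT-R$. ∎

Replacing $\Phi_t(D_i)$ by $\mathbf 1\{x_t\in D_i\}$ proves the same bound with $\Psi_1$ under the budget $\sum_t|c_t(x_t)|\le C$.

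**Proof of Corollary 11.** Let $R_0=\mathcal R_{\mathcal A}(\infty,0)$. Part (a) gives $R_0\gtrsim T^{(\nu+d)/(2\nu+d)}$. Hence $R=\max\{4R_0,A_0R^*_{1/32}\}$ satisfies $R\asymp R_0$.

By Markov's inequality, part (b) applies with this $R$. Since also $\mathcal R_{\mathcal A}(p,C)\ge R_0$, we obtain
$$\mathcal R_{\mathcal A}(p,C)\gtrsim R+\min\{T,\Psi_p(C,R)\}.\tag{15}$$
Theorem 9 and the trivial bound $R_T\le2T$ match (15). This proves the first claim.

For the second claim, let $R^\dagger=T(C/T)^{1/(1+\beta/p)}\le T$. For $C>0$, the function $\Psi_p(C,\cdot)$ is nonincreasing and satisfies $\Psi_p(C,R^\dagger)=R^\dagger$. The right side of (15) is therefore at least $\max\{R,R^\dagger\}$, which gives the lower bound. Theorem 9 with parameter $\max\{A_0R^*_{1/32},R^\dagger\}$ gives the matching upper bound. ∎
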